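# Same Shock, Faster Learning: Minimax Cross-Market Pricing under Correlated Gaussian Demand Shocks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far $K$ concurrent source markets can reduce the regret of contextual pricing in a target market. Zhang, Chen and Yan (2025) state minimax bounds in which a preference shift costs order $\log T$ for linear utilities and $T^{1/(2\alpha+1)}$ for RKHS utilities, however many sources there are. We show that these limits depend on demand shocks being independent across markets. In our model the shocks are standard Gaussian with known cross-market correlation $1-\sigma^2$, and the sources randomize their prices with known densities bounded above and below.

For $d$-dimensional linear utilities with $s$-sparse shifts and known intercepts, consider policies that do not see the sources' current prices. Up to additive terms polynomial in $d$ and $K$, their minimax regret has order
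$$\Big(\frac dK+s\Big)\Big(\frac{\log T}{K\log(1+1/(K\sigma))}+\frac{\log\log T}{K}\Big).$$
If the shock is common ($\sigma=0$) and the current source prices are visible, one source with unrelated coefficients gives regret $O(d)$ at every horizon. Under these two conditions and for fixed $K$, the minimax regret over a Sobolev ball of smoothness $\alpha>1/2$ has order $T^{(3-\alpha)/(5\alpha+3)}+\log T$. It is therefore logarithmic on an infinite-dimensional class once $\alpha\ge3$.

## 1 Introduction

A firm that sells in several markets at once can use the sales of one to price another. Zhang, Chen and Yan [1] call this online-to-online transfer. For linear utilities whose coefficients differ in $s$ coordinates, they give the rate $\tilde O((d/K+s)\log T)$. For RKHS utilities their rate contains a term of order $T^{1/(2\alpha+1)}$. In both cases they state a lower bound under which the cost of the shift does not decrease with $K$.

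Concurrent markets share more than preferences. Weather, news and paydays move valuations in all of them on the same day. The joint law of these shocks is left open in [1]. Its linear model displays a single shock $\varepsilon_t$ for all markets, while its lower-bound proofs add divergences across markets, which requires independent shocks. Each market, viewed alone, is the same under both readings, but the minimax regret is very different.

Once shocks are dependent, two information patterns must be distinguished. A **blind** policy uses source data from earlier periods only, as the algorithm of [1] does. A **price-aware** policy also sees the contexts and prices that the sources have in the current period. Neither sees any current purchase decision.

**This paper.** We interpolate between independent shocks ($\sigma=1$) and a common shock ($\sigma=0$) with equicorrelated Gaussian noise. Throughout, $\sigma$ is known and source prices are randomized as in Assumption 2. Our **main contributions** are the following.

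**(C1) The value of correlation for linear utilities.** We determine the minimax regret of blind policies jointly in $d,s,K,\sigma,T$, up to constant factors and an additive polynomial in $d$ and $K$. With known intercepts, a common shock replaces $\log T$ by $(\log\log T)/K$, even in the shift term. Unknown intercepts add exactly order $\log T$.

**(C2) Bounded regret without similarity.** With a common shock and known intercepts, a price-aware policy has regret $O(d)$ using one arbitrary source. By (C1), no blind policy has bounded regret.

**(C3) A new nonparametric exponent.** For Sobolev utilities and fixed $K$, a common shock lowers the price-aware minimax exponent from $1/(2\alpha+1)$ to $(3-\alpha)_+/(5\alpha+3)$. For every $\sigma$ we determine the rate up to a logarithmic factor.

| Minimax regret | $\sigma=1$, blind | $\sigma=0$, blind | $\sigma=0$, price-aware |
|---|---|---|---|
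| Linear, known intercepts (up to additive $\mathrm{poly}(d,K)$) | $(\frac dK+s)\log T$ | $(\frac dK+s)\frac{\log\log T}{K}$ | $O(d)$ |
| Sobolev, fixed $K$ | $\tilde\Theta(T^{\frac1{2\alpha+1}})$ | $\tilde\Theta(T^{\frac1{2\alpha+1}})$ | $T^{\frac{3-\alpha}{5\alpha+3}}+\log T$ |

**Organization.** Section 3 gives the model and Section 4 the algorithmic idea. Sections 5 and 6 treat linear and nonparametric utilities. All proofs are in the appendices.

## 2 Related Work

**Single-market contextual pricing.** With known smooth noise, logarithmic regret is attainable and necessary [5, 6, 7]. The $\log\log T$ rate of Kleinberg and Leighton [8] concerns noiseless valuations. Here every market has Gaussian noise of unit variance.

**Transfer across markets and tasks.** The closest work is [1], from which we take the model, the similarity conditions and the doubling episodes. Chen, Chen and Zhang [2] extend it to assortments with i.i.d. Gumbel shocks and again find a shift cost that sources do not reduce. Bekci, Jasin and Uichanco [3] study shrinkage across stores with independent samples. Huang et al. [4] obtain the $s+d/K$ dependence for multitask regression and bandits.

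**Correlated auxiliary feedback.** Control variates reduce bandit regret by a factor that depends on the correlation [9, 10]. Cancelling shared noise is also the idea behind common random numbers [11]. In econometrics, Manski [12] compares binary outcomes that share an unobserved effect, and Ahn and Powell [13] difference pairs with nearby indices. Logarithmically divergent information is familiar from the "almost smooth" families of Ibragimov and Has'minskii [14].

**Positioning of this work.** We borrow these ideas, together with one-step estimation, exponential weights [15] and Assouad's method [16]. The new elements are the regret rates, the deliberate matching of thresholds at a cost in revenue, and a transport bound on the information in dependent purchases. We know of no earlier minimax analysis of transfer pricing with shocks that are dependent across markets.

## 3 Problem Formulation

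Market $0$ is the target and markets $1,\dots,K$ are sources, with $K\ge1$. In period $t$, market $k$ receives a context $x_t^{(k)}$, posts a price $p_t^{(k)}$ and observes
$$y_t^{(k)}=\mathbf 1\{g^{(k)}(x_t^{(k)})+\varepsilon_t^{(k)}\ge p_t^{(k)}\}.$$
Contexts are i.i.d. across markets and periods. All mean utilities take values in a known compact interval $\mathcal U$. Within one period we drop $t$ and write the market as a subscript. The *threshold* of market $k$ is $z_k=p_k-g_k(x_k)$, so that $y_k=\mathbf 1\{\varepsilon_k\ge z_k\}$.

**Assumption 1 (Correlated shocks).** For a known $\sigma\in[0,1]$,
$$\varepsilon_t^{(k)}=\sqrt{1-\sigma^2}\,\xi_t+\sigma\eta_t^{(k)},\tag{1}$$
where all $\xi_t,\eta_t^{(k)}$ are independent standard Gaussians, independent of the contexts.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Let $h(u)$ maximize $\mathrm{rev}(p;u)=p\,\Phi(u-p)$. Fix $r\in(0,1]$ and define the intervals $\mathcal Z=h(\mathcal U)-\mathcal U$ and $\mathcal Z^+=\mathcal Z+[-r,r]$.

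**Assumption 2 (Source prices).** All prices lie in a compact interval $\mathcal P\supseteq\mathcal Z^++\mathcal U$. Given its context $x$, source $k$ draws its price independently of everything else from a known density $q_k(\cdot\mid x)$ on $\mathcal P$, with $0<q_-\le q_k\le q_+$.

For example, if $\mathcal U=[-\frac18,\frac18]$ and $r=\frac14$, uniform prices on $[0,\frac32]$ qualify. We write $\varphi_0$ for the minimum of $\varphi$ on $\mathcal U-\mathcal P$.

**Policies and regret.** A blind policy chooses $p_t^{(0)}$ from $x_t^{(0)}$, the data of all markets before period $t$, and private randomness. A price-aware policy may also use $(x_t^{(k)},p_t^{(k)})_{k\ge1}$. The current shock is independent of all of these. So for every $\sigma$, with $u_t=g^{(0)}(x_t^{(0)})$,
$$\mathrm{Regret}(T;\pi)=\sum_{t\le T}\mathbb E\big[\mathrm{rev}(h(u_t);u_t)-\mathrm{rev}(p_t^{(0)};u_t)\big].$$

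Constants $c,C>0$ may depend on $\mathcal U,\mathcal P,r,q_\pm$ and on the fixed parameters of the utility class. Unless stated otherwise, they do not depend on $d,s,K,\sigma,T$. The letter $Q$ denotes a quantity at most $C(dK)^{C_0}$ for an absolute constant $C_0$. We take $T\ge3$.

## 4 Cross-Market Differencing and Price Matching

Buyers with nearby thresholds rarely disagree when $\sigma$ is small:
$$\mathbb P\big(\mathbf 1\{\varepsilon_k\ge z\}\ne\mathbf 1\{\varepsilon_l\ge z'\}\big)\le C(|z-z'|+\sigma).\tag{2}$$
The mean of $y_k-y_l$ still responds linearly to an error in either threshold. Such pairs are therefore very informative, whether or not the two markets have similar preferences.

**Thinning.** Given an estimate $\hat g_k$ with values in $\mathcal U$, put $\hat z_k=p_k-\hat g_k(x_k)$. For a source $k$, toss a coin with success probability $q_-/q_k(p_k\mid x_k)$. Let $A_k=1$ if the coin succeeds and $\hat z_k\in\mathcal Z^+$, and $A_k=0$ otherwise. Since $\mathcal Z^++\mathcal U\subseteq\mathcal P$, every bounded $\psi$ satisfies
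$$\mathbb E[A_k\,\psi(x_k,\hat z_k)]=q_-\int_{\mathcal Z^+}\mathbb E_x\psi(x,z)\,dz.\tag{3}$$
On retained observations, the context is thus independent of the estimated threshold.

A blind policy has to wait for thresholds to be close by chance. A price-aware policy can make its estimated threshold equal to a source's. The following algorithm does so for classes $g=\bar a+\langle\theta,f(x)\rangle$, where $\bar a$ is known and $\theta$ lies in a closed convex set $\Theta\ni0$. It uses source 1 only.

> **Algorithm 1 (Price matching).** Given accuracies $\delta_t\in(0,1]$ and a constant $c_1$, set $b_t=r\delta_t^{2/3}$ and $\gamma_t=c_1/t$. Start from $\hat\theta_0=\hat\theta_1=0$. In period $t$:
>
> 1. Compute the greedy threshold $z^\dagger=h(\hat g_0(x_0))-\hat g_0(x_0)$ and $I=A_1\mathbf 1\{|\hat z_1-z^\dagger|\le b_t\}$.
> 2. Post $\hat g_0(x_0)+\hat z_1$ if $I=1$, and $h(\hat g_0(x_0))$ otherwise.
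> 3. Observe the outcomes and set $S=I(y_0-y_1)/(2q_-b_t)$.
> 4. For $k=0,1$, replace $\hat\theta_k$ by the Euclidean projection of $\hat\theta_k+\gamma_tU_k$ onto $\Theta$.

The directions $U_k$ are specified in Sections 5 and 6.

## 5 Parametric Utility Models: Differencing and Guarantee

**Assumption 3 (Linear utilities).** We have $g^{(k)}(x)=a^{(k)}+x\cdot\beta^{(k)}$, with $\|\beta^{(k)}\|_1\le W$ and $\|\beta^{(k)}-\beta^{(0)}\|_0\le s\le d$. Contexts satisfy $\|x\|_\infty\le1$, $V:=\mathrm{Cov}(x)\succeq C_{\min}I$ and $\mathbb Exx^\top\preceq C_{\max}I$. The intercepts lie in a known set $\mathcal A$. Either $\mathcal A=\{\bar a\}$, and we put $\iota=0$, or $\mathcal A$ is a nondegenerate compact interval, and we put $\iota=1$.

The linear model of [1] has $\mathcal A=\{0\}$. Write $\mu=\mathbb Ex$ and define
$$J(\tau)=K\log\Big(1+\frac1{K\tau}\Big),\qquad \Gamma(T)=\frac{\log T}{J(\sigma)}+\frac{\log\log T}{K},$$
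with $J(0)=\infty$. The function $J$ is decreasing, $J(\tau)\le1/\tau$, and $J(1)\ge\log2$.

The blind policy uses the loss $\ell(u;p,y)=\Psi(u-p)-yu$, where $\Psi'=\Phi$. Let $\mathcal M=\{0,\dots,K\}$ if $K\ge2$, and $\mathcal M=\{0\}$ if $K=1$. For $k\in\mathcal M$, put $L_k=\{1,\dots,K\}\setminus\{k\}$, so that $|L_k|\ge K/2$.

> **Algorithm 2 (Blind differencing).** Episode $m$ consists of periods $2^{m-1},\dots,2^m-1$. In episodes 1 and 2, post any price in $h(\mathcal U)$. For episode $m\ge3$, set $n=2^{m-2}$, $\tau=\max\{\sigma,n^{-1/8}\}$ and $b=r\max\{\tau,1/K\}$.
>
> 1. **Pilot, on episode $m-2$.** For each market, let $\hat g_k=\hat a_k+x\cdot\hat\beta_k$ minimize the total loss $\ell$ over $\mathcal A\times\{\|\beta\|_1\le W\}$. Let $\hat\mu$ be the mean target context, projected onto the ball of radius $\sqrt{C_{\max}}$. Let $\hat V$ be the sample covariance, with eigenvalues clipped to $[C_{\min},C_{\max}]$.
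> 2. **Difference, on episode $m-1$.** Put
> $$\rho_k=\frac{y_k-\Phi(-\hat z_k)}{\varphi(\hat z_k)},\qquad w(z)=\frac{\mathbf 1\{|z|\le b\}}{Z(|z|+\tau)},\qquad Z=2q_-\log(1+b/\tau).$$
> Let $\omega_0=1$, and $\omega_k=A_k\mathbf 1\{\hat z_k\in\mathcal Z\}/(q_-|\mathcal Z|)$ for $k\ge1$. For $k\in\mathcal M$, compute
> $$S_k=\frac{\omega_k}{|L_k|}\sum_{l\in L_k}A_l\,w(\hat z_k-\hat z_l)(\rho_k-\rho_l),\qquad \tilde\beta_k=\hat\beta_k+\hat V^{-1}\frac1n\sum_t(x_k-\hat\mu)S_k.$$
> 3. **Pool.** A *pattern* $N=(N_1,\dots,N_d)$ consists of sets with $0\in N_j\subseteq\mathcal M$. Let $\beta^N_j$ be the average of $\tilde\beta_{k,j}$ over $k\in N_j$. Pattern $N$ predicts $\bar a+x\cdot\beta^N$ if $\iota=0$. If $\iota=1$, it predicts $\hat g_0(\hat\mu)+\bar\rho+(x-\hat\mu)\cdot\beta^N$, where $\bar\rho$ is the average of $\rho_0$ in step 2. Predictions are clipped to $\mathcal U$.
> 4. **Price.** Post $h(\hat u_t)$, where $\hat u_t$ is the weighted average of the patterns' predictions. A pattern's weight is proportional to $\exp(-\varphi_0L)$, where $L$ is its total loss on the target in periods $4,\dots,t-1$.

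### 5.1 Theoretical Guarantee under Linear Utility

**Theorem 4 (Regret upper bound, blind policies).** Under Assumptions 1–3, Algorithm 2 satisfies
$$\mathrm{Regret}(T;\pi)\le C\big[\iota\log T+(d/K+s)\Gamma(T)\big]+Q.$$

The policy needs neither $s$ nor the context distribution.

**Theorem 5 (Regret lower bound, blind policies).** Under Assumptions 1–3, for every admissible context distribution, every blind policy has an instance on which
$$\mathrm{Regret}(T;\pi)\ge c\big[\iota\log T+(d/K+s)\Gamma(T)\big]-Cd\log(2d).$$

There are three regimes. For $\sigma\ge1/K$, correlation multiplies the coefficient $d/K+s$ of $\log T$ by order $\sigma$. For $\sigma<1/K$ the multiplier has order $1/(K\log(1+1/(K\sigma)))$, so additional sources also reduce the shift term. At $\sigma=0$ and $\iota=0$, only $\log\log T$ remains.

At $\sigma=1$ we recover the rate of [1] without its factors logarithmic in $d$. The factor $\log(d/s)$ that multiplies $\log T$ in [1, Theorem 6] therefore cannot hold as $T\to\infty$. The argument there uses a different packing in each period.

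**Theorem 6 (Bounded regret, price-aware policies).** Suppose Assumptions 1–3 hold with $\sigma=0$ and $\iota=0$, for any $s\le d$. Run Algorithm 1 with $\Theta=\{\|\beta\|_1\le W\}$, $U_k=(-1)^kSx_k$, $\delta_t=\min\{1,(d/t)^{3/5}\}$ and a suitable $c_1$. Then $\mathrm{Regret}(T;\pi)\le Cd$ for all $T$.

Known intercepts are necessary here. The proof of Theorem 5 shows that the $\iota\log T$ term also binds price-aware policies.

## 6 Nonparametric Utility Models: Matching and Guarantee

Let $f_0=1,f_1,f_2,\dots$ be the trigonometric orthonormal basis of $L_2[0,1]$.

**Assumption 7 (Sobolev utilities).** Contexts are uniform on $[0,1]$. Each market has $g^{(k)}=\bar a+\sum_j\theta^{(k)}_jf_j$, where $\bar a$ is known and $\theta^{(k)}$ is an arbitrary element of
$$\Theta=\Big\{\theta:\sum_{j\ge0}(1+j)^{2\alpha}\theta_j^2\le H^2\Big\},\qquad\alpha>1/2,\quad H>0.$$

This is an RKHS ball with effective dimension of order $\lambda^{-1/(2\alpha)}$, as in [1]. Sources lie within RKHS distance $2H$ of the target. We run Algorithm 1 with
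$$\delta_t=\max\Big\{t^{-\frac12},\ t^{-\frac{3\alpha}{5\alpha+3}},\ (\sigma/t)^{\frac{3\alpha}{8\alpha+3}}\Big\},\qquad D_t=\lceil\delta_t^{-1/\alpha}\rceil,$$
$$U_k=(-1)^kS\,\big(f_0(x_k),\dots,f_{D_t}(x_k),0,\dots\big)+\varphi_0^2R_k\,(1,0,0,\dots),$$
where $R_k=y_k-\Phi(\hat g_k(x_k)-p_k)$. Define
$$\Lambda(T)=\log T+T^{\frac{3-\alpha}{5\alpha+3}}+\sigma^{\frac{6\alpha}{8\alpha+3}}T^{\frac{2\alpha+3}{8\alpha+3}},\qquad \Lambda_0(T)=T^{\frac1{2\alpha+1}}(\log T)^{-\frac{2\alpha}{2\alpha+1}}.$$

### 6.1 Theoretical Guarantee under Nonparametric Utility

**Theorem 8 (Regret upper bound).** Under Assumptions 1, 2 and 7, Algorithm 1 with a suitable $c_1$ has regret at most $C\Lambda(T)$. A policy that ignores the sources attains $CT^{1/(2\alpha+1)}$.

**Theorem 9 (Regret lower bound).** Under Assumptions 1, 2 and 7, there are $c$ and $T_0$, which may depend on $K$ but not on $\sigma$, such that the following holds for $T\ge T_0$. Every price-aware policy has worst-case regret at least $c\min\{\Lambda(T),\Lambda_0(T)\}$. Every blind policy has worst-case regret at least $c\Lambda_0(T)$.

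For fixed $K$, the price-aware minimax regret thus has exact order $\Lambda(T)$ whenever $\sigma\le T^{-2\alpha/(6\alpha+3)}/\log^2T$.

**Special cases.** At $\sigma=0$, the rate $T^{1/3}$ for $\alpha=1$ becomes $T^{1/4}$. The rate $T^{1/5}$ for $\alpha=2$ becomes $T^{1/13}$. For $\alpha\ge3$ the rate is $\log T$. Both ingredients are needed: the usual exponent returns for blind policies, and for any fixed $\sigma>0$.

The exponent comes from a simple balance. Matching within distance $b$ costs $b^3$ per period and yields $Tb$ nearly noiseless comparisons. These determine $D$ coefficients to accuracy $\delta=D/(Tb)$. Setting $b^3=\delta^2$ and $\delta=D^{-\alpha}$ gives $T\delta^2=T^{(3-\alpha)/(5\alpha+3)}$.

## 7 Conclusion and Future Work

Concurrent markets can help through their shocks as well as their preferences. In the Gaussian model with randomized source prices, this can remove a cost that preference similarity leaves in place.

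Several questions remain. We have not optimized the additive term $Q$, which can dominate at moderate horizons. Algorithm 2 enumerates up to $2^{dK}$ patterns. The Sobolev bounds leave a logarithmic gap for larger $\sigma$ and do not track $K$. Unknown $\sigma$ and sources that price greedily are outside our analysis.

## Appendix A. Notation and Basic Facts

We write $\Delta_k=g_k-\hat g_k$, so that $z_k=\hat z_k-\Delta_k(x_k)$. The squared Hellinger distance is $d_H^2(P,P')=1-\int\sqrt{dP\,dP'}$. It satisfies $d_H^2\le\mathrm{TV}\le\sqrt2\,d_H$ and is subadditive over products.

For $u,u'\in\mathcal U$ and $p\in\mathcal P$,
$$c|u-u'|\le|h(u)-h(u')|\le|u-u'|,\qquad \mathrm{rev}(h(u);u)-\mathrm{rev}(p;u)\asymp(p-h(u))^2.\tag{4}$$
Indeed, the first-order condition is $\phi(h(u)-u)=-u$ with $\phi(z)=z-(1-\Phi(z))/\varphi(z)$. Since $\phi'(z)=2-z(1-\Phi(z))/\varphi(z)>1$, we get $0<h'<1$. Revenue is nonpositive for $p\le0$, and its logarithm has negative second derivative for $p>0$. Its maximum is therefore unique and nondegenerate, and compactness gives (4).

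Inequality (2) is trivial for $\sigma>1/2$. For $\sigma\le1/2$, condition on $\eta_k,\eta_l$. Disagreement then confines $\sqrt{1-\sigma^2}\,\xi$, which has bounded density, to an interval of length at most $|z-z'|+\sigma|\eta_k-\eta_l|$.

On $\mathcal U\times\mathcal P$, the loss has $|\ell'|\le1$ and $\varphi_0\le\ell''\le1$. Given contexts and prices, $\ell'$ has mean zero at the true utility.

## Appendix B. Proof of Theorem 4

Fix an episode $m\ge3$ and let
$$\epsilon=\max_k\|(\hat a_k,\hat\beta_k)-(a_k,\beta_k)\|_1+\|\hat\mu-\mu\|_2+\|\hat V-V\|_F .$$
Note that $|\Delta_k(x)|\le\epsilon$ for every context.

**Lemma 10 (Pilot error).** $\mathbb E\epsilon^4\le Q/n^2$.

**Proposition 11 (Differencing error).** For $k\in\mathcal M$, we can write $\tilde\beta_k-\beta_k=\zeta_k+\mathrm{rem}_k$, where for every coordinate $j$ and every $k'\in\mathcal M\setminus\{k\}$,
$$\mathbb E\zeta_{k,j}^2\le\frac{C}{nJ(\tau)},\qquad \mathbb E\zeta_{k,j}\zeta_{k',j}=0,\qquad \mathbb E\|\mathrm{rem}_k\|^2\le Qn^{-5/4}.$$

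*Proof.* Consider one period of episode $m-1$ and condition on the past. Define $\rho_l^\circ$ like $\rho_l$, with $y_l$ replaced by $\mathbf 1\{\varepsilon_l\ge\hat z_l\}$. Define $S_k^\circ$ like $S_k$, using the $\rho_l^\circ$. Put
$$X_k=(x_k-\hat\mu)S_k,\qquad M_k=(x_k-\mu)S_k^\circ,\qquad \zeta_k=\hat V^{-1}\frac1n\sum_tM_k.$$
The $\rho^\circ_l$ have mean zero given contexts, prices and coins, so the $M_k$ are martingale differences.

The target always has $\hat z_0\in\mathcal Z$, and its price is independent of the current source data. Also $b\le r$ and $q_-\int w=1$. Hence (3) applies to every $l\in L_k$ conditionally on the data of market $k$, with the whole window of $w$ inside $\mathcal Z^+$ whenever $\omega_k\neq0$.

*Mean.* Given contexts and prices, Taylor's formula shows that $\rho_l$ has mean $\Delta_l(x_l)+O(\epsilon^2)$. By (3), the conditional mean of $S_k$ given $(x_k,p_k,\omega_k)$ is
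$$\omega_k\Big(\Delta_k(x_k)-\frac1{|L_k|}\sum_{l\in L_k}\Delta_l(\mu)+O(\epsilon^2)\Big).$$
By (3) again, $\mathbb E[\omega_k\psi(x_k)]=\mathbb E\psi(x)$. Multiplying by $x_k-\hat\mu$ and using $\|\hat\mu-\mu\|\le\epsilon$ gives
$$\mathbb EX_k=V(\beta_k-\hat\beta_k)+O(Q\epsilon^2).\tag{5}$$

*Remainder.* We have $Z\ge2q_-\log(1+r)$, so $w\le C/\tau$. The difference $\rho_l-\rho_l^\circ$ is bounded, and it is nonzero with conditional probability at most $\epsilon$. Therefore
$$\mathbb E\|X_k-M_k\|^2\le Q\tau^{-2}(\epsilon+\epsilon^2).$$
By (5), $\mathrm{rem}_k$ is the sum of three terms:

- $(\hat V^{-1}V-I)(\beta_k-\hat\beta_k)$, which is $O(\epsilon^2)$;
- a term of size $O(Q\epsilon^2)$;
- $\hat V^{-1}$ times the average of the conditionally centered $X_k-M_k$.

Lemma 10 and $\tau^{-2}\le n^{1/4}$ give $\mathbb E\|\mathrm{rem}_k\|^2\le Q(n^{-2}+n^{-1}n^{1/4}n^{-1/2})\le Qn^{-5/4}$.

*Cross moments.* Of two distinct markets, one is a source, say $k'$. Fix all shocks and the data of the other markets. Then $S_k^\circ S_{k'}^\circ$ is $A_{k'}$ times a function of $\hat z_{k'}$. The factor $x_{k'}-\mu$ integrates to zero by (3), so $\mathbb EM_kM_{k'}^\top=0$.

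*Variance.* By (2) and smoothness of $\Phi$ and $1/\varphi$, the conditional second moment of $\rho_k^\circ-\rho_l^\circ$ is at most $C(|\hat z_k-\hat z_l|+\tau)$. Put
$$Y_l=A_l\,w(\hat z_k-\hat z_l)\sqrt{|\hat z_k-\hat z_l|+\tau}.$$
Given the data of market $k$ with $\omega_k\ne0$, the $Y_l$ are independent. By (3), $\mathbb EY_l^2=1/Z$ and $\mathbb EY_l\le4q_-\sqrt{b+\tau}/Z$. Minkowski's inequality, applied to the expectation over the shocks, gives
$$\mathbb E[(S_k^\circ)^2\mid x_k,p_k,\omega_k]\le C\,\mathbb E\Big(\frac1{|L_k|}\sum_lY_l\Big)^2\le C\Big(\frac{b+\tau}{Z^2}+\frac1{KZ}\Big).$$
If $K\tau\ge1$, this is at most $C\tau\le C/J(\tau)$. If $K\tau<1$, then $b+\tau\le2/K$ and $Z\ge c\log(1+1/(K\tau))\ge c\log 2$, so it is again at most $C/J(\tau)$. Hence $\mathbb E(v\cdot M_k)^2\le C\|v\|^2/J(\tau)$ for every $v$. Taking $v=\hat V^{-1}e_j$ and summing over periods finishes the proof. ∎

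**The true pattern.** Let $N_j^*=\{k\in\mathcal M:\beta_{k,j}=\beta_{0,j}\}$. For $K\ge2$, put $n_j=K+1-|N_j^*|$. Then $1/|N_j^*|\le(1+n_j)/(K+1)$ and $\sum_jn_j\le Ks$. Thus $\sum_j1/|N_j^*|\le d/K+s$, which also holds for $K=1$. Proposition 11 gives
$$\mathbb E\|\beta^{N^*}-\beta_0\|^2\le\frac{C(d/K+s)}{nJ(\tau)}+Qn^{-5/4}.$$

If $\iota=1$, the prediction error before clipping is
$$\bar\rho-\Delta_0(\hat\mu)+(x-\hat\mu)\cdot(\beta^{N^*}-\beta_0).$$
Here $\bar\rho$ is an average of bounded variables with conditional mean $\Delta_0(\mu)+O(\epsilon^2)$, and $|\Delta_0(\mu)-\Delta_0(\hat\mu)|\le\epsilon^2$. For either value of $\iota$, the total expected squared prediction error of $N^*$ over the $2n$ periods of episode $m$ is therefore at most
$$C\iota+\frac{C(d/K+s)}{J(\tau)}+Qn^{-1/4}.\tag{6}$$

**Aggregation.** If $e^{-\lambda\ell}$ is concave for every loss in a sequence, the exponentially weighted average of $M$ experts with rate $\lambda$ has total loss at most that of any expert plus $(\log M)/\lambda$ [15, §3.3]. This holds pathwise. It applies here with $\lambda=\varphi_0$ and $M\le2^{dK}$, because $\ell''\ge\varphi_0(\ell')^2$.

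The expected excess loss of a prediction lies between $\varphi_0/2$ and $1/2$ times its squared error. By (4), the regret is at most $CdK$ plus $C$ times the sum of (6) over the $O(\log T)$ episodes.

Finally, $1/J(\tau)\le1/J(\sigma)+1/J(n^{-1/8})$. For $n\ge K^{16}$ we have $J(n^{-1/8})\ge K(\log n)/16$. The other $O(\log 2K)$ episodes contribute at most $Q$. Summing $1/\log n$ over episodes gives $C\log\log T+C$, and $\sum n^{-1/4}$ converges. ∎

## Appendix C. Proof of Theorem 5

Let $P_z$ be the law of $(\mathbf 1\{\varepsilon_k\ge z_k\})_{k=0}^K$. Put $G_k=\min\{1,\min_{l\ne k}|z_k-z_l|\}$.

**Lemma 12 (Information in one period).** Let $\delta\in(0,1]$, $\tau=\sigma+\delta$ and $\|v\|_\infty\le\delta$. Let $v$ be supported on $\mathcal K$, which is either $\{0\}$ or $\{0,\dots,K\}$. Then $\chi=d_H^2(P_z,P_{z+v})$ satisfies:

- (a) $\chi\le C|\mathcal K|\delta^2/\tau$.
- (b) $\displaystyle\chi\le C\delta^2\Big(\sum_{k\in\mathcal K}\frac1{G_k+\tau}+\sum_{k\notin\mathcal K}\frac1\tau e^{-|z_k-z_0|/(2\tau)}\Big)$.
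- (c) For a blind policy, conditionally on the past, the private randomness and the current contexts, $\mathbb E\chi\le C|\mathcal K|\delta^2J(\tau)$. Here $v$ may depend on the contexts.

**Lemma 13 (Adaptive sampling).** Let $P,P'$ be the laws of a policy's transcript, including its private randomness, under two instances. Let $\chi_t$ be the squared Hellinger distance between the two conditional laws of the period-$t$ outcomes. Then
$$\mathrm{TV}(P,P')\le\tfrac14+128\,\mathbb E_P\sum_t\chi_t.$$

Lemma 13 is a form of the Hellinger subadditivity used in [17]. Both lemmas are proved in Appendix F.

**From regret to estimation.** Given the past and the private randomness, a blind policy's price is a function of the context. Clip this function to $h(\mathcal U)$, apply $h^{-1}$, and project onto affine functions in $L_2$ of the context distribution. Let $\hat\beta_t$ be the slope. By (4), the regret in period $t$ is at least $c\,\mathbb E\|\hat\beta_t-\beta_0\|^2$.

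**A two-point bound.** Let a scalar $\vartheta$ be uniform on an interval of length at least $2\delta$. Suppose $\mathrm{TV}(P_\vartheta,P_{\vartheta+\delta})\le1/2$ whenever both points are in the interval. The squared-error risks of any estimator at two such points add to at least $\delta^2/4$. Integrating over $\vartheta$ shows that its Bayes risk is at least $\delta^2/16$.

**Slopes.** Fix the intercepts. We use two priors, neither of which depends on $t$.

- All markets share $\beta$, which is uniform on $[-W/d,W/d]^d$. Here $|\mathcal K|=K+1$.
- The sources have $\beta=0$. The first $s$ coordinates of $\beta_0$ are uniform on $[-W/d,W/d]$ and the rest vanish. Here $\mathcal K=\{0\}$.

Changing one free coordinate by $\delta$ changes each threshold in $\mathcal K$ by at most $\delta$. Put
$$J_t=\min\{J(\sigma),K\log t\},\qquad \delta_t^2=\frac{c_2}{|\mathcal K|\,tJ_t}.$$
For $t\ge t_0:=Cd^2$, we have $\delta_t\le\min\{1,W/d\}$ and $1/(K\delta_t)\le t^2$. The second inequality gives $J(\sigma+\delta_t)\le3J_t$.

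By Lemma 12(c), the expected sum of the $\chi$'s before period $t$ is at most $Cc_2$. We choose $c_2$ to make this at most $1/512$, and Lemma 13 then gives $\mathrm{TV}\le1/2$. Apply the two-point bound to each free coordinate, conditionally on the others. The Bayes regret in period $t$ is at least $c(d/K)/(tJ_t)$ under the first prior and $cs/(tJ_t)$ under the second. Moreover,
$$\sum_{t=t_0}^T\frac1{tJ_t}\ge\frac12\sum_{t=t_0}^T\Big(\frac1{tJ(\sigma)}+\frac1{Kt\log t}\Big)\ge\frac12\Gamma(T)-C\log(2d).$$

**Intercepts.** Let $\iota=1$. Take all slopes zero and the target intercept uniform on $\mathcal A$.

If $\sigma\le1/2$, give every source the same intercept as the target. A change by $\delta$ is then a shift of the common shock, so $\chi_t\le C\delta^2$. If $\sigma>1/2$, fix the sources, and Lemma 12(a) gives the same bound.

Both bounds hold for arbitrary prices. The current contexts and source prices carry no information about the intercept. Apply the two-point bound with $\delta^2=c/t$ to the estimator obtained by clipping the price and applying $h^{-1}$. It gives regret at least $c/t$ for $t\ge C$, also for price-aware policies.

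The worst-case regret is at least the average of these Bayes regrets. ∎

## Appendix D. Proof of Theorems 6 and 8

Condition on the past, and put
$$\mathcal E=\|\theta_0-\hat\theta_0\|^2+\|\theta_1-\hat\theta_1\|^2,\qquad \Delta=\Delta_0(x_0)-\Delta_1(x_1).$$
Let $e_t^2$ be the unconditional mean of $\mathcal E$ in period $t$. In both classes, $\mathbb E\Delta^2\le C\mathcal E$.

Since $z^\dagger\in\mathcal Z$ and $b_t\le r$, identity (3) gives
$$\mathbb E[I\psi(x_0,x_1)]=2q_-b_t\,\mathbb E\psi(x_0,x_1).$$
When $I=1$, the posted price lies in $\mathcal P$, and $y_k=\mathbf 1\{\varepsilon_k\ge\hat z_1-\Delta_k(x_k)\}$ for both $k$. The conditional mean of $y_0-y_1$ is then $\Delta$ times a number in $[\varphi_0,1]$. Its second moment is at most $C(|\Delta|+\sigma)$ by (2). Hence, for $\psi=\psi(x_0,x_1)$,
$$\mathbb E[S\Delta]\ge\varphi_0\mathbb E\Delta^2,\qquad |\mathbb E[S\psi]|\le C\sqrt{\mathcal E}\,\|\psi\|_{L_2},\qquad \mathbb ES^2\le\frac{C(\sqrt{\mathcal E}+\sigma)}{b_t}.\tag{7}$$

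Matching moves the price by at most $b_t$ and occurs with probability $2q_-b_t$. By (4), the regret in period $t$ is at most $C(e_t^2+\delta_t^2)$.

Projection onto $\Theta$ is a contraction, so the next value of $\mathcal E$ is at most
$$\mathcal E-2\gamma_t\sum_k\langle U_k,\theta_k-\hat\theta_k\rangle+\gamma_t^2\sum_k\|U_k\|^2.$$
We show below that this implies
$$e_{t+1}^2\le(1-2c_0\gamma_t)e_t^2+C\gamma_t(\delta_te_t+\delta_t^2)\qquad(t\ge t_1),\tag{8}$$
where $c_0$ does not depend on $c_1$, $t_1\ge3$ and $\delta_{t_1}\ge c$.

Given (8), take $c_1=3/c_0$. Young's inequality yields
$$e_{t+1}^2\le(1-3/t)e_t^2+C'\delta_t^2/t.$$
In both theorems $t\delta_t$ is nondecreasing, so $\delta_{t+1}^2\ge(1-2/t)\delta_t^2$. Since $\Theta$ has bounded diameter, induction gives $e_t^2\le C\delta_t^2$ for all $t$. The regret is therefore at most $C\sum_{t\le T}\delta_t^2$.

**Linear utilities.** The inner-product term equals $S\Delta$. Independence of $x_0$ and $x_1$ gives $\mathbb E\Delta^2\ge\mathrm{Var}(\Delta)\ge C_{\min}\mathcal E$. Also $\sum_k\|U_k\|^2\le2dS^2$. For $t\ge t_1=\max\{3,d\}$ we have $d/(tb_t)=\delta_t/r$, so (7) with $\sigma=0$ gives (8). Finally $\sum_t\delta_t^2\le6d$, which proves Theorem 6.

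**Sobolev utilities.** Put $m_k=\int\Delta_k$ and $\mathcal E_c=\sum_k\|\Delta_k-m_k\|_{L_2}^2$. Then $\mathcal E=\mathcal E_c+m_0^2+m_1^2$ and $\mathbb E\Delta^2\ge\mathcal E_c$.

Let $\Delta^>$ be the part of $\Delta$ formed by basis functions of index above $D_t$. Its $L_2$ norm is at most $4HD_t^{-\alpha}\le4H\delta_t$. The inner-product term equals
$$S(\Delta-\Delta^>)+\varphi_0^2(m_0R_0+m_1R_1).$$
Given contexts and prices, the mean of $R_k$ is $\Delta_k(x_k)$ times a number in $[\varphi_0,1]$. Therefore
$$m_k\mathbb ER_k\ge\varphi_0m_k^2-|m_k|\,\|\Delta_k-m_k\|_{L_2}\ge\frac{\varphi_0}2m_k^2-\frac{\|\Delta_k-m_k\|_{L_2}^2}{2\varphi_0}.$$
With (7), the inner-product term has mean at least $\frac12\varphi_0^3\mathcal E-C\delta_t\sqrt{\mathcal E}$.

Next, $\sum_k\|U_k\|^2\le C(D_tS^2+1)$. The three terms defining $\delta_t$ give, in order,
$$\frac1t\le\delta_t^2,\qquad\frac{D_t}{tb_t}\le C\delta_t,\qquad\frac{\sigma D_t}{tb_t}\le C\delta_t^2.$$
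This proves (8) with $t_1=3$. Summing gives $\sum_{t\le T}\delta_t^2\le C\Lambda(T)$.

For the policy that ignores the sources, never match and update only $\hat\theta_0$. Use the direction $R_0\,(f_0(x_0),\dots,f_{D_t}(x_0),0,\dots)$ with $\delta_t=t^{-\alpha/(2\alpha+1)}$. Its inner product with the error has mean at least $\varphi_0\|\Delta_0\|^2-C\delta_t\|\Delta_0\|$. Its squared norm is at most $CD_t\le Ct\delta_t^2$. So (8) holds for $e_t^2=\mathbb E\|\Delta_0\|^2$, and the regret is at most $CT^{1/(2\alpha+1)}$. ∎

## Appendix E. Proof of Theorem 9

Constants here may depend on $K$. The class contains an interval of constant functions, so the intercept argument of Appendix C gives the lower bound $c\log T$.

**Instances.** Let $\kappa:\mathbb R\to[0,1]$ be smooth, nonzero and supported in $(0,1)$. For small $\delta$, put $D=\lfloor(c_3/\delta)^{1/\alpha}\rfloor$. For $\omega\in\{0,1\}^D$, give the target the utility
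$$g_\omega(x)=\bar a+\delta\sum_{j=1}^D\omega_j\kappa(Dx-j+1),$$
and give every source the utility $\bar a$.

The function $g_\omega-\bar a$ has $L_2$ norm at most $\delta$. Its derivative of order $m=\lceil\alpha\rceil$ has norm at most $C\delta D^m$. By Hölder's inequality on the Fourier coefficients, its Sobolev norm is at most $C\delta D^\alpha$. This is at most $H$ for small $c_3$.

Let $B_j=[(j-1)/D,j/D)$ and $p^*=h(g_\omega(x_0))$, and define
$$L_{\omega,j}=\mathbb E_\omega\sum_{t\le T}\mathbf 1\{x_0\in B_j\}(p_0-p^*)^2.$$
By (4), the regret under $\omega$ is at least $c\sum_jL_{\omega,j}$. Let $\omega'$ be $\omega$ with bit $j$ flipped. We will choose $\delta$ so that, for all $\omega$ and $j$,
$$L_{\omega,j}+L_{\omega',j}\ge cT\delta^2/D.\tag{9}$$
Averaging over $\omega$ then gives worst-case regret at least $cT\delta^2$. In proving (9), we may assume $L_{\omega,j}\le T\delta^2/D$.

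**Information must be bought with regret.** Let $\tau=\sigma+\delta$. Lemma 12(b) gives
$$\chi_t\le C\,\mathbf 1\{x_0\in B_j\}\,\delta^2\Big(1+\sum_{k\ge1}\frac1{|z_k-z_0|+\tau}\Big).$$
Let $z^*=p^*-g_\omega(x_0)$ and $F_k=|z_k-z^*|$. Given $x_0$, the variable $F_k$ is bounded and has density at most $2q_+$. For $b=\delta^{2/3}$,
$$\frac1{|z_k-z_0|+\tau}\le\frac{(p_0-p^*)^2}{b^2\tau}+\frac{\mathbf 1\{F_k\le2b\}}\tau+\frac2{F_k+\tau}.$$
The first term covers the case $|p_0-p^*|>b$, and the second covers $F_k\le2b$. In the remaining case $|z_k-z_0|\ge F_k/2$. Taking expectations and using $L_{\omega,j}\le T\delta^2/D$, we obtain
$$\mathbb E_\omega\sum_t\chi_t\le CT\delta^{1/\alpha}\Big(\frac{\delta^{8/3}}{\sigma+\delta}+\delta^2\log\frac e\delta\Big).\tag{10}$$

Choose
$$\delta=c_4\min\Big\{\max\big\{T^{-\frac{3\alpha}{5\alpha+3}},\,(\sigma/T)^{\frac{3\alpha}{8\alpha+3}}\big\},\ (T\log T)^{-\frac\alpha{2\alpha+1}}\Big\}.$$
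For small $c_4$, the right side of (10) is at most $1/512$. Lemma 13 gives $\mathrm{TV}(P_\omega,P_{\omega'})\le1/2$.

**Conclusion.** The period-$t$ contexts and source prices are independent of the earlier transcript and have the same law under both instances. On $B_j$, the two optimal prices differ by at least $c\delta\kappa(Dx_0-j+1)$. Integrate against the minimum of the two laws of the earlier transcript, which has mass at least $1/2$. This shows that period $t$ contributes at least $c\delta^2/D$ to $L_{\omega,j}+L_{\omega',j}$, proving (9).

The bounds $cT\delta^2$ and $c\log T$ together give $c\min\{\Lambda(T),\Lambda_0(T)\}$.

For a blind policy, Lemma 12(c) gives (10) without its first term. We can then take $\delta=c_4(T\log T)^{-\alpha/(2\alpha+1)}$, which gives $c\Lambda_0(T)$. ∎

## Appendix F. Proof of Lemmas

### F.1 Proof of Lemma 10

Let $\tilde x=(1,x)$. Assumption 3 gives $\mathbb E\tilde x\tilde x^\top\succeq cI$.

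Suppose the empirical second-moment matrix of market $k$ is at least $cI/2$. Its average loss is then strongly convex on the constraint set, so the parameter error is at most $C$ times the norm of the gradient at the truth. Each coordinate of this gradient is an average of $n/2$ bounded martingale differences. By Azuma's inequality it has fourth moment at most $C/n^2$.

The same fourth-moment bound holds entrywise for the errors of the empirical first and second moments. By Markov's inequality, the supposition fails with probability at most $Q/n^2$, and the parameter error is always bounded. The projections defining $\hat\mu$ and $\hat V$ do not increase their errors. Summing over coordinates and markets proves the lemma. ∎

### F.2 Proof of Lemma 12

In this proof $\xi$ denotes the common component $\sqrt{1-\sigma^2}\,\xi_t$. Let $B(u)$ be the Bernoulli law with mean $\mathbb P(u+\sigma\eta\ge0)$. Given $\xi$, the outcomes are independent with laws $B(\xi-z_k)$.

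**One coordinate.** For $|a|\le2\delta$,
$$d_H^2(B(u),B(u+a))\le C\,\frac{\delta^2}{\tau^2}\,e^{-|u|/\tau}.\tag{11}$$
If $\sigma\le\delta$, then $\delta/\tau\ge1/2$. The total variation distance is at most $\mathbb P(\sigma|\eta|\ge|u|-2\delta)\le Ce^{-|u|/\tau}$, which gives (11).

If $\sigma>\delta$, the left side is at most $a^2/(8\sigma^2)$ times the largest value of $\varphi^2/(\Phi(1-\Phi))$ between $u/\sigma$ and $(u+a)/\sigma$. This function is at most $Ce^{-|\cdot|}$, and $\tau/2\le\sigma\le\tau$. This again gives (11).

**Part (a).** Reveal $\xi$ and add (11) over $k\in\mathcal K$. If $\sigma\ge1/2$, each term is at most $C\delta^2\le C\delta^2/\tau$. If $\sigma<1/2$, then $\xi$ has bounded density, and each term integrates to at most $C\delta^2/\tau$.

**Part (b).** For $\sigma\ge1/2$ this follows from (a). Let $\sigma<1/2$. The idea is to imitate the change of each isolated threshold by moving the common shock near it.

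Take a smooth $\kappa:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$, vanishes outside $(-\frac12,\frac12)$, and has $|\kappa'|\le8$. Put
$$\mathcal I=\{k\in\mathcal K:G_k\ge16\tau\},\qquad m(\xi)=\sum_{k\in\mathcal I}v_k\,\kappa\Big(\frac{\xi-z_k}{G_k}\Big).$$
The summands are nonzero on disjoint sets, so $|m|\le\delta$ and $|m'|\le1/2$. Let $\tilde P$ be the outcome law at thresholds $z+v$ when the common shock is $\xi+m(\xi)$.

Let $\nu$ be the density of $\xi$. Its square root is bounded and Lipschitz. Data processing and a change of variables give
$$d_H^2(\tilde P,P_{z+v})\le\frac12\int\Big(\sqrt{\nu(\xi+m)(1+m')}-\sqrt{\nu(\xi)}\Big)^2d\xi\le C\int(m^2+m'^2)\le C\delta^2\sum_{k\in\mathcal I}\frac1{G_k}.$$

Revealing $\xi$ gives
$$d_H^2(P_z,\tilde P)\le\sum_k\mathbb E\,d_H^2\big(B(\xi-z_k),\,B(\xi-z_k+m(\xi)-v_k)\big).$$
We bound each term by integrating (11) over the set where $m(\xi)\ne v_k$.

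- For $k\in\mathcal I$, this set lies in $\{|\xi-z_k|>G_k/4\}$. The term is at most $C(\delta^2/\tau)e^{-G_k/(4\tau)}\le C\delta^2/(G_k+\tau)$.
- For $k\in\mathcal K\setminus\mathcal I$, the term is at most $C\delta^2/\tau\le C\delta^2/(G_k+\tau)$.
- For $k\notin\mathcal K$, we have $\mathcal K=\{0\}$ and $v_k=0$. On this set $|\xi-z_0|\le G_0/2$, so $|\xi-z_k|\ge|z_k-z_0|/2$. The term is at most $C(\delta^2/\tau)e^{-|z_k-z_0|/(2\tau)}$.

The triangle inequality for $d_H$ proves (b).

**Part (c).** If $K\tau\ge1$, then $J(\tau)\ge(\log2)/\tau$, and (a) suffices.

Let $K\tau<1$, so that $J(\tau)\ge K\log2$. Under the conditioning, $z_0$ is fixed and the source thresholds are independent with densities at most $q_+$. The second sum in (b) therefore has mean at most $4q_+K$.

With $\lambda=K\max\{1,2q_+\}$, a union bound gives $\mathbb P(G_k\le u)\le\min\{1,\lambda u\}$. Hence
$$\mathbb E\frac1{G_k+\tau}\le\int_0^\infty\frac{\min\{1,\lambda u\}}{(u+\tau)^2}\,du=\lambda\log\Big(1+\frac1{\lambda\tau}\Big)\le CJ(\tau).\qquad∎$$

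### F.3 Proof of Lemma 13

Let $\lambda=1/128$, and let $t^*$ be the first period with $\sum_{i\le t^*}\chi_i>\lambda$. Whether $t^*=t$ is known before the period-$t$ outcomes are drawn. Let $P''$ draw outcomes as $P'$ does before $t^*$, and as $P$ does from $t^*$ on.

Along every path, the conditional squared Hellinger distances between $P$ and $P''$ add to at most $\lambda$. Backward induction with $(1-a)(1-b)\ge1-a-b$ gives $d_H^2(P,P'')\le\lambda$. Hence $\mathrm{TV}(P,P'')\le1/8$.

The laws $P''$ and $P'$ can be coupled to agree until $t^*$, so
$$\mathrm{TV}(P'',P')\le P''(t^*\le T)\le\tfrac18+P(t^*\le T)\le\tfrac18+128\,\mathbb E_P\sum_t\chi_t,$$
where the last step is Markov's inequality. The triangle inequality completes the proof. ∎
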